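# A short proof of Notay's bounds for symmetric perturbed two-grid and multigrid methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two-grid and multigrid cycles for symmetric positive definite (SPD) systems, with postsmoothing adjoint to presmoothing. Notay (2007) bounded the extreme eigenvalues of the preconditioned matrix obtained with an inexact coarse solve in terms of those obtained with an exact one. He deduced that a two-grid convergence factor at most $\sigma<1/2$ on every level gives a W-cycle factor at most $\sigma/(1-\sigma)$. We prove each result in a few lines by evaluating one Rayleigh quotient, with the same constants and for arbitrary SPD coarse grid matrices. No auxiliary smoother matrix, formula for the preconditioner, or Schur complement is needed. We assume that smoothing does not increase the energy norm. The original proof also needs this, although the original statements only ask that the smoothing iteration have spectral radius below one. Under that condition alone, both results can fail for nonsymmetric smoothers. Our assumption is necessary and sufficient for the eigenvalue bounds to hold for every SPD coarse solver.

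**Key words.** multigrid, inexact coarse solve, W-cycle, Rayleigh quotient, energy norm

**AMS subject classifications.** 65F10, 65N55

## 1. Introduction

Let $A$ be an $n\times n$ SPD matrix. A symmetric two-grid cycle for the system

$$A\mathbf u=\mathbf b \tag{1.1}$$

is specified by the following real data:

- an $n\times n$ smoother $R$, applied $\nu\ge1$ times before the coarse grid correction, while $R^T$ is applied $\nu$ times after it;
- an $n\times n_c$ prolongation $p$, of any rank;
- an $n_c\times n_c$ SPD coarse grid matrix $A_C$, which need not equal $p^TAp$.

Put $S=(I-RA)^\nu$ and $S^*=(I-R^TA)^\nu$. One cycle multiplies the error by

$$T_{\rm TG}=S^*\,(I-pA_C^{-1}p^TA)\,S. \tag{1.2}$$

If an SPD matrix $K_C$ is used in place of $A_C^{-1}$, the error is multiplied by

$$T_{\rm PTG}=S^*\,(I-pK_C\,p^TA)\,S. \tag{1.3}$$

The preconditioner $B$ associated with an iteration matrix $T$ is defined by $B^{-1}A=I-T$. The convergence factor is the spectral radius $\rho(T)$.

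We write $(\mathbf x,\mathbf y)_A=\mathbf y^TA\mathbf x$, and $\|\cdot\|_A$ for the corresponding vector and operator norms. Our assumption on the smoother is

$$\|S\|_A\le1. \tag{1.4}$$

The main result of Notay [5, Thm. 2.2] is the pair of bounds

$$\lambda_{\max}(I-T_{\rm PTG})\le\beta\,\lambda_{\max}(I-T_{\rm TG}),\qquad \beta=\max(\lambda_{\max}(K_CA_C),1), \tag{1.5}$$

$$\lambda_{\min}(I-T_{\rm PTG})\ge\alpha\,\lambda_{\min}(I-T_{\rm TG}),\qquad \alpha=\min(\lambda_{\min}(K_CA_C),1). \tag{1.6}$$

Its main application [5, Thm. 3.1] is the bound $\sigma/(1-\sigma)$ for the W-cycle, when the two-grid factor is at most $\sigma<1/2$ on all levels and the coarsest system is solved exactly. We prove both theorems under (1.4), imposed on every level in the second case.

Assumption (1.4) differs from the one printed in [5], which is $\rho(I-RA)<1$. For symmetric $R$, the printed assumption implies (1.4), since then $\|S\|_A=\rho(I-RA)^\nu$. For nonsymmetric $R$ it does not, and we give counterexamples to both theorems as printed. The proof in [5] uses the positive definiteness of a matrix $Q$ that satisfies $AQA=A-S^TAS$, so it is valid when $\|S\|_A<1$. This is also the assumption under which later authors quote the result [8, 9], and it holds for Gauss–Seidel smoothing. Thus we cover every case in which the original proof is valid. Moreover, we show that (1.6) cannot hold for all $K_C$ unless (1.4) does.

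Several proofs are already available. The one in [5] represents each preconditioner as a Schur complement of a factored matrix of order $n+n_c$. It is noted there that Vassilevski's block factorization gives another; see [7]. For Galerkin coarse matrices, Xu and Zhang [8, 9] obtain sharper, two-sided estimates by longer arguments based on eigenvalue identities and Weyl's inequalities.

The shortest route known to us compares, term by term, the additive formulas for $B_{\rm TG}^{-1}$ and $B_{\rm PTG}^{-1}$. These formulas are standard (see [8, eqs. (2.9), (2.13)] and [4, eq. (4.4)]), and we recall such comparisons from the analysis of recursively accelerated cycles [6, 7]. The termwise comparison is therefore not our idea. Nor is the use of energy quadratic forms, which is classical in multigrid theory [2, 3]. Our contribution is to show that, with these forms, the two theorems need none of the constructions that precede the comparison. Both come directly from the product (1.3), independently of each other.

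Section 2 contains the proof of (1.5), (1.6) and the discussion of (1.4). Section 3 treats multigrid cycles.

## 2. Perturbed two-grid methods

Call a matrix $Y$ *$A$-symmetric* if $AY$ is symmetric. The only result we use without proof is Rayleigh's principle: such a $Y$ has real eigenvalues, and the smallest and largest of them are the minimum and maximum of $(Y\mathbf v,\mathbf v)_A$ over $\|\mathbf v\|_A=1$. In particular, $\rho(Y)=\|Y\|_A$. On the coarse grid we abbreviate $(\cdot,\cdot)_{A_C}$ and $\|\cdot\|_{A_C}$ to $(\cdot,\cdot)_C$ and $\|\cdot\|_C$.

For an $n_c\times n_c$ matrix $X$, let

$$T(X)=S^*(I-pXA_C^{-1}p^TA)S,\qquad G=A_C^{-1}p^TAS. \tag{2.1}$$

Thus $T_{\rm TG}=T(I)$ and $T_{\rm PTG}=T(K_CA_C)$, and $G\mathbf v$ is the exact coarse grid correction computed from an initial error $\mathbf v$. Since $AS^*=S^TA$ and $S^TAp=G^TA_C$, we have

$$A\,T(X)=S^TAS-G^TA_CX\,G. \tag{2.2}$$

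This gives the following lemma.

**Lemma 2.1.** *If $X$ is $A_C$-symmetric, then $T(X)$ is $A$-symmetric and, for all $\mathbf v$,*

$$(T(X)\mathbf v,\mathbf v)_A=\|S\mathbf v\|_A^2-(X\mathbf e,\mathbf e)_C,\qquad\text{where }\mathbf e=G\mathbf v. \tag{2.3}$$

**Theorem 2.2.** *Let $A$, $A_C$, $K_C$ be SPD, and assume $\|S\|_A\le1$. Then (1.5) and (1.6) hold.*

*Proof.* Let $\|\mathbf v\|_A=1$ and $d=1-\|S\mathbf v\|_A^2\ge0$. Both $I$ and $K_CA_C$ are $A_C$-symmetric, so (2.3) gives

$$((I-T_{\rm TG})\mathbf v,\mathbf v)_A=d+\|\mathbf e\|_C^2,\qquad ((I-T_{\rm PTG})\mathbf v,\mathbf v)_A=d+(K_CA_C\,\mathbf e,\mathbf e)_C .$$

The interval $[\alpha,\beta]\subset(0,\infty)$ contains $1$ and the eigenvalues of $K_CA_C$. Hence

$$\alpha\,(d+\|\mathbf e\|_C^2)\;\le\; d+(K_CA_C\,\mathbf e,\mathbf e)_C\;\le\;\beta\,(d+\|\mathbf e\|_C^2). \tag{2.4}$$

Maximizing over $\mathbf v$ gives (1.5), and minimizing gives (1.6). $\square$

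If $\|S\|_A<1$, then $d>0$, so $A(I-T)$ is SPD for both cycles. The preconditioners $B=A\,[A(I-T)]^{-1}A$ then exist and are SPD, as asserted in [5].

**The assumption on the smoother.** The remaining results of this section are not needed for the proof above. They show that its assumption cannot be weakened.

**Proposition 2.3.** *Fix $A$, $R$, $\nu$, $p$, $A_C$, with $A$ and $A_C$ SPD. Inequalities (1.5), (1.6) hold for every SPD matrix $K_C$ if and only if $\|S\|_A\le1$.*

*Proof.* Sufficiency is Theorem 2.2. For necessity, take $K_C=\varepsilon A_C^{-1}$ and let $\varepsilon\downarrow0$. By (2.3), the left side of (1.6) tends to $1-\|S\|_A^2$, while the right side tends to $0$. $\square$

The condition $\rho(I-RA)<1$ is not a substitute, even with a Galerkin coarse matrix and SPD preconditioners. For $s>1$, take

$$A=\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad R=\begin{pmatrix}1&-s\\0&1\end{pmatrix},\quad \nu=1,\quad p=\begin{pmatrix}1\\0\end{pmatrix},\quad A_C=1,\quad K_C=k. \tag{2.5}$$

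Then $\rho(I-RA)=0$ and

$$T_{\rm TG}=0,\qquad T_{\rm PTG}=\operatorname{diag}\big(0,\;s^2(1-k)\big). \tag{2.6}$$

Let $s=2$. For $k=2$, inequality (1.5) would read $5\le2$. For $k=7/8$, inequality (1.6) would read $1/2\ge7/8$.

For an arbitrary smoother, the proof of Theorem 2.2 still gives bounds. Put $\eta=1-\|S\|_A^2$, so that $d\ge\eta$. The middle term of (2.4) lies between $d+\alpha\|\mathbf e\|_C^2$ and $d+\beta\|\mathbf e\|_C^2$, whatever the sign of $d$. Therefore

$$\begin{aligned}
\lambda_{\max}(I-T_{\rm PTG})&\le\beta\,\lambda_{\max}(I-T_{\rm TG})-(\beta-1)\eta,\\
\lambda_{\min}(I-T_{\rm PTG})&\ge\alpha\,\lambda_{\min}(I-T_{\rm TG})+(1-\alpha)\eta .
\end{aligned}$$

Both are equalities in example (2.5). For a Galerkin coarse matrix and $\eta>0$, the second bound is due to Xu and Zhang [8, eq. (3.16)].

**Comparison with the additive formula.** The shortest earlier route that we know has four steps.

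1. Introduce $M$ with $I-M^{-1}A=S$, and the symmetrized smoother $Q=M^{-1}+M^{-T}-M^{-T}AM^{-1}$.
2. Expand and regroup (1.3) to obtain
$$B_{\rm PTG}^{-1}=Q+(I-M^{-T}A)\,pK_Cp^T(I-AM^{-1}).$$
3. Deduce the positivity of $Q$ from the convergence of the smoother.
4. Compare with the corresponding formula for $B_{\rm TG}^{-1}$, and pass to eigenvalues.

Multiplying the formula in step 2 by $A$ on both sides gives an identity equivalent to (2.2), so the underlying inequality is the same. The saving is in the preparation. Step 1 disappears, together with the need for $I-S$ to be invertible. Step 2 is replaced by (2.2), which requires no regrouping. Step 3, where the gap in [5] occurs, reduces to $\|S\mathbf v\|_A\le\|\mathbf v\|_A$. Only step 4 remains, as the scalar inequality (2.4). The proof in [5] performs steps 1–3 and uses a block factorization and a Schur complement minimization in addition.

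## 3. Multigrid cycles

Consider SPD matrices $A_0,A_1,\dots$, with data $R_\ell$, $\nu_\ell$, $p_\ell$ on each level $\ell\ge1$. Let $S_\ell$ and $T_\ell(X)$ be defined as above, with $A=A_\ell$ and $A_C=A_{\ell-1}$. The two-grid matrix on level $\ell$ is $T_{\rm TG}^{(\ell)}=T_\ell(I)$. The W-cycle with exact solution on level $0$ has the iteration matrices

$$T_{\rm MG}^{(0)}=0,\qquad T_{\rm MG}^{(\ell)}=T_\ell\Big(I-\big(T_{\rm MG}^{(\ell-1)}\big)^2\Big). \tag{3.1}$$

Assume that $\|S_\ell\|_{A_\ell}\le1$ and $\rho(T_{\rm TG}^{(\ell)})\le\sigma<1/2$ for all $\ell\ge1$. Put $\delta=\sigma/(1-\sigma)$, so that $\sigma\le\delta<1$. We show by induction that $T_{\rm MG}^{(\ell)}$ is $A_\ell$-symmetric with spectral radius at most $\delta$. This is clear for $\ell=0$.

Suppose that it holds for $E=T_{\rm MG}^{(\ell-1)}$, and drop the level index. Since $I-E^2$ is $A_C$-symmetric, $T_{\rm MG}$ is $A$-symmetric by Lemma 2.1. Let $\|\mathbf v\|_A=1$ and $t=(T_{\rm TG}\mathbf v,\mathbf v)_A$, so that $|t|\le\sigma$. Identity (2.3), with $X=I$ and with $X=I-E^2$, gives

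$$\|\mathbf e\|_C^2=\|S\mathbf v\|_A^2-t\le1-t,\qquad (T_{\rm MG}\mathbf v,\mathbf v)_A=t+\|E\mathbf e\|_C^2 .$$

As $\|E\mathbf e\|_C\le\delta\|\mathbf e\|_C$, it follows that

$$-\sigma\;\le\;(T_{\rm MG}\mathbf v,\mathbf v)_A\;\le\;t+\delta^2(1-t)\;\le\;\sigma+\delta^2(1-\sigma)\;=\;\delta. \tag{3.2}$$

By Rayleigh's principle, $\rho(T_{\rm MG})\le\delta$. The induction is complete, and we have obtained the W-cycle theorem.

**Theorem 3.1.** *Let all $A_\ell$ be SPD, and let $T_{\rm MG}^{(\ell)}$ be given by (3.1). If $\|S_\ell\|_{A_\ell}\le1$ and $\rho(T_{\rm TG}^{(\ell)})\le\sigma<1/2$ for all $\ell\ge1$, then*

$$\rho\big(T_{\rm MG}^{(\ell)}\big)\le\frac{\sigma}{1-\sigma}\qquad\text{for all }\ell.$$

**Other cycles.** For cycle index $\gamma$, the square in (3.1) becomes a $\gamma$th power, and $\|E\mathbf e\|_C^2$ becomes $(E^\gamma\mathbf e,\mathbf e)_C$. This term is nonnegative if $\gamma$ is even. By induction, it is also nonnegative if no $T_{\rm TG}^{(\ell)}$ has a negative eigenvalue. In either case, if $\|S\|_A$, $\rho(T_{\rm TG})$ and $\rho(E)$ are at most $1$, the same computation gives

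$$\rho(T_{\rm MG})\le1-\big(1-\rho(T_{\rm TG})\big)\big(1-\rho(E)^\gamma\big),$$

which is the general recursion [5, eq. (3.2)].

**The assumption on the smoothers.** Theorem 3.1 is false if one only assumes $\rho(I-R_\ell A_\ell)<1$. On the two coarsest levels take the scalars $A_0=2$, $A_1=1$, $p_1=1$, $R_1=1/2$, with $\nu_1=1$. Then $T_{\rm MG}^{(1)}=T_{\rm TG}^{(1)}=1/8$. On level $2$ use the data (2.5) with $s=16$. Both two-grid factors are at most $\sigma=1/8$. However, the W-cycle on level $2$ corresponds to $k=1-1/64$, so (2.6) gives $\rho(T_{\rm MG}^{(2)})=4$.

**Comparison with earlier W-cycle analyses.** In [5], the W-cycle bound is deduced from (1.5), (1.6). One identifies the matrix $K_C$ produced by the recursion, which must be SPD, bounds the spectrum of $K_CA_C$, and converts the two resulting eigenvalue bounds into a convergence factor. The induction above uses neither these steps nor Theorem 2.2.

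The computation (3.2) has classical antecedents. As explained in [5], Braess [1, pp. 226–228] obtains the corresponding recursion for Galerkin coarse matrices without postsmoothing. Splitting the quadratic form into a two-grid term and a nonnegative coarse term is, as we recall it, the starting point of the analyses of Bramble and Pasciak [2] and Bramble, Pasciak, and Xu [3]; see also [10, App. A]. Those analyses go on to use a regularity and approximation assumption. Here the two-grid bound $|t|\le\sigma$ closes the induction at once.
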